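\documentclass[conference]{IEEEtran}
\usepackage[ruled]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\title{Power Control in Massive MIMO with a Continuum of User Positions and General File Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study downlink power control in a massive MIMO network with pilot contamination, where each user stays until its file is delivered. The set of rates obtained by varying the powers need not be convex. Assaad, Hajri, Bonald and Ephremides showed that a convex program stabilizes the loads inside this set, for finitely many locations, Poisson arrivals and exponential file sizes. We obtain the same region for renewal arrivals and all file size distributions with finite means. Their policy achieves it if each location serves its newest user first, and a modified convex program achieves it if the users of a location share its rate equally. We then show that their policy can fail at loads that other policies stabilize. Finally, we give a time-sharing policy that stabilizes every load strictly inside the capacity region, under the same general traffic, even when user positions range over compact sets and the contamination depends on the scheduled users. It runs in polynomial time when the number of cells is fixed and pilots are orthogonal within each cell. The main tool is a sample-path inequality that requires no convexity of the rate region.
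\end{abstract}

\section{Introduction}

A massive MIMO base station (BS) serves many users at once through beams formed from uplink pilots \cite{marzetta}. Pilots are reused, so each beam also reaches users for whom it is not intended. Because of this interference, the set $\cR$ of rate vectors produced by the admissible power vectors is in general not convex.

Assaad, Hajri, Bonald and Ephremides \cite{source} studied such a network with users that arrive at finitely many locations and leave after one transfer. Their policy maximizes the sum of the users' log-SINRs, which is a convex program. Their main theorem asserts that it stabilizes the network whenever some policy does. The proof covers the loads strictly dominated by a point of $\cR$, with Poisson arrivals and exponential sizes. An extension to renewal arrivals and general sizes is mentioned without proof.

Non-convexity and general sizes have mostly been studied separately. For non-convex regions, the Markovian analysis of \cite{bm} was extended in \cite{bp,liu}. For convex regions, stability was proved for proportional fairness with phase-type sizes \cite{massoulie}, and for max-min fairness with $2+\delta$ moments \cite{bramson}. For $\alpha$-fair policies with general sizes, \cite{paganini,fu} prove stability of a fluid model, by an argument that uses first-order optimality over a convex set. A continuum of positions is treated in \cite{sb}, with exponential sizes and no power control. For a finite set of packet queues, randomized search achieves maximal throughput at a low cost per slot \cite{tassiulas,lee}.

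Our results hold for renewal arrivals and i.i.d.\ file sizes with finite means. Stability means that the time-averaged expected number of users is bounded. The policies know neither the traffic statistics nor the sizes.
\begin{itemize}
\item With finitely many locations and equal sharing at each, a convex program stabilizes all loads inside the possibly non-convex set $\cR$. For Poisson arrivals, the mean population has an explicit bound that depends on the traffic only through the loads (Theorem~\ref{th:equal}).
\item The unmodified policy of \cite{source} stabilizes the same loads if each location serves its newest user first (Theorem~\ref{th:lifo}). This contains the result proved in \cite{source}. That policy does not stabilize the network whenever possible (Proposition~\ref{pr:gap}).
\item A time-sharing policy does so, up to the boundary of the capacity region, even when positions range over compact sets and only the scheduled users send pilots. Its complexity is polynomial if the number of cells is fixed and no pilot is reused within a cell (Theorem~\ref{th:full}).
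\end{itemize}
The proofs do not use fluid limits. The key step is to rank the users by the ratio of their age to their file size (Lemma~\ref{le:path}).

Section II describes the model. Section III treats the convex policies, and Section IV treats time sharing and general positions. Section V gives a numerical example and Section VI concludes.

\section{System Model}

\subsection{Physical Layer and Pilot Contamination}

We use the conjugate beamforming model of \cite{source}. There are $L$ cells, and BS $l$ has $M\ge2$ antennas and a power budget $P_l>0$. Until Section~\ref{se:zones}, users occupy one of $n$ locations. Location $i$ is served by BS $l_i$, has large-scale gain $g_{i,l}>0$ to BS $l$, and shares its pilot with the locations of a set $\mathcal I_i\ni i$.

Let $\kappa>0$ be the product of the pilot length and the pilot SNR. For $j\in\mathcal I_i$, put
\[
q_j=\sum_{k\in\mathcal I_j}g_{k,l_j},\qquad
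G_{ij}=\frac{(M-1)\,\kappa\, g_{i,l_j}^2}{1+\kappa q_j}.
\]
A power vector $p\ge0$ is admissible if $\sum_{i:l_i=l}p_i\le P_l$ for all $l$. The SINR at location $i$ is
\begin{equation}\label{sinr}
\gamma_i=\frac{G_{ii}p_i}{1+\sum_{j}g_{i,l_j}p_j+\sum_{j\in\mathcal I_i\setminus\{i\}}G_{ij}p_j},
\end{equation}
and its rate is $R_i=\log(1+\gamma_i)$. Since $G_{ii}\le(M-1)g_{i,l_i}$, every rate is at most $\bar R=\log M$. Let $\cR$ be the set of vectors $R(p)$ with $p$ admissible.

\subsection{User Arrival Model}\label{se:traffic}

Users arrive at location $i$ as a renewal process, with positive interarrival times of mean $1/\lambda_i<\infty$. Their file sizes are positive and i.i.d., with mean $m_i<\infty$. All these variables are independent. The load is $\rho_i=\lambda_im_i$.

User $u$ arrives at time $t_u$ with a file of size $\sigma_u$. It receives rate $v_u(t)$ and leaves when it has received $\sigma_u$. The network starts empty. We write $X_i(t)$ for the right-continuous number of users at location $i$, and $|X|=\sum_iX_i$. As in \cite{source}, the physical layer is fast compared with the user dynamics.

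A location divides its rate in one of two ways. Under \emph{equal sharing}, each of its users gets $R_i/X_i$. Under \emph{newest first}, the most recent arrival still present gets $R_i$, and interrupted transfers resume later. With Poisson arrivals and unit-mean exponential sizes, both rules give the Markov chain of \cite{source}.

\begin{definition}
The network is stable if
\[
\limsup_{T\to\infty}\frac1T\int_0^T\E|X(t)|\,dt<\infty .
\]
\end{definition}

\begin{definition}
The set $\cR^\circ$ consists of the loads $\rho$ for which some $c\in\cR$ has $c_i>\rho_i$ for all $i$.
\end{definition}

\section{Power Allocation Framework}

\subsection{Two Convex Power Control Policies}

Let $U(v)=\log(e^v-1)$, so that $U(R_i)=\log\gamma_i$. This function is increasing and concave, and
\begin{equation}\label{elastic}
1\le vU'(v)\le 1+v .
\end{equation}
The policy of \cite{source} chooses an admissible $p$ that solves
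\begin{equation}\label{P1}
\max_p\ \sum_{i:X_i>0}X_i\,U(R_i(p)).
\end{equation}
Our modification applies the same utility to the rate of each user:
\begin{equation}\label{P2}
\max_p\ \sum_{i:X_i>0}X_i\,U\big(R_i(p)/X_i\big).
\end{equation}
The two programs coincide when no location has more than one user. Both give zero power to empty locations.

\begin{proposition}\label{pr:convex}
Problem \eqref{P2} is convex in the logarithms of the powers of the occupied locations.
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:convex}.
\end{proof}

\subsection{Stability Analysis under Equal Sharing}

We allow an optimization error. To limit the exchanges between BSs, we also allow quantized or outdated counts, an option considered in \cite{source}.

\begin{theorem}\label{th:equal}
Assume equal sharing, and fix $\Delta\ge0$ and $b\ge1$. Suppose that at all times the powers solve \eqref{P2} within an additive error $\Delta$, with each $X_i$ replaced by an integer $\hat X_i\in[X_i,X_i+b]$. Then the network is stable for every $\rho\in\cR^\circ$.

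Suppose further that arrivals are Poisson, that $\hat X=X$, and that $e^\epsilon\rho$ is dominated by a point of $\cR$, where $0<\epsilon\le1$. Then for all $T>0$,
\begin{equation}\label{explicit}
\frac1T\int_0^T\!\E|X|\,dt\le\frac{12}{\epsilon^2}\sum_{i=1}^n\log\frac{48M\log M}{\epsilon^2\rho_i}+\frac{4\Delta}{\epsilon}.
\end{equation}
\end{theorem}

The proof uses two lemmas. They concern users divided into finitely many classes, which for now are the locations. For a class $i$ and a number $a_i>0$, define
\begin{align*}
\nu_i(t,y)&=\#\{u\text{ of class }i:\ 0\le t-t_u\le y\sigma_u\},\\
B_i(t)&=\sup_{y\ge0}\,\{\nu_i(t,y)-a_iy\}.
\end{align*}
The count includes users who have already left. Thus $B_i(t)$ depends only on the input, and it lies between $0$ and the number of arrivals up to $t$.

The first lemma is deterministic. It holds for any input with finitely many arrivals in bounded intervals, and assumes nothing about the set of feasible rates.

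\begin{lemma}\label{le:path}
For each class $i$, let $U_i$ be increasing, concave and continuously differentiable on $(0,\bar R]$, with $U_i(\bar R)=0$ and $U_i(0)=U_i(0+)$. Put $\chi_i(v)=vU_i'(v)-U_i(v)$. Let $0<a_i<c_i\le\bar R$, $b\ge1$ and $Y_i=X_i+b$. Suppose that at all times the rates lie in $[0,\bar R]$ and satisfy
\begin{equation}\label{bench}
\sum_{u\text{ present}}U_{i(u)}(v_u)\ge\sum_iY_i\,U_i(c_i/Y_i)-\Delta,
\end{equation}
where $i(u)$ is the class of $u$. Then for all $T$,
\begin{multline}\label{path}
\sum_i\int_0^TY_i\big[U_i(c_i/Y_i)-U_i(a_i/Y_i)\big]dt\\
\le\sum_i\int_0^T(B_i+b)\,\chi_i(a_i/Y_i)\,dt+\Delta T .
\end{multline}
\end{lemma}

\begin{proof}
Fix a class and drop its index. Let
\[
\Psi(y)=-y\,U\big(\min\{1/y,\bar R\}\big),\qquad\Psi(0)=0 .
\]
This is the perspective of the convex function $-U(\min\{\cdot,\bar R\})$, so it is convex. Its right derivative $\Psi'(y)$ equals $0$ for $y<1/\bar R$ and $\chi(1/y)$ for $y\ge1/\bar R$. In particular, $\Psi'$ is nonnegative and nondecreasing.

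\emph{One user.} Suppose that $u$ is present for a time $d>0$ during $[0,T]$. Its average rate over that time is at most $\min\{\sigma_u/d,\bar R\}$. By Jensen's inequality,
\begin{align}
-\int_{t_u}^{t_u+d}U(v_u(t))\,dt&\ge\sigma_u\Psi(d/\sigma_u)\nonumber\\
&=\int_{t_u}^{t_u+d}\Psi'\Big(\frac{t-t_u}{\sigma_u}\Big)dt.\label{jensen}
\end{align}

\emph{One instant.} Let $y_1\le\dots\le y_X$ be the values of $(t-t_u)/\sigma_u$ for the users of the class present at time $t$. Then $k\le\nu(t,y_k)\le ay_k+B$, so $y_k\ge(k-B)^+/a$. Therefore
\begin{align}
\sum_{k=1}^X\Psi'(y_k)&\ge\int_0^X\Psi'\big((z-B)^+/a\big)\,dz\nonumber\\
&=a\Psi\big((X-B)^+/a\big)\nonumber\\
&\ge a\Psi(Y/a)-(B+b)\Psi'(Y/a)\nonumber\\
&=-Y\,U(a/Y)-(B+b)\chi(a/Y).\label{rank}
\end{align}
The third line uses convexity and $Y-(X-B)^+\le B+b$. The last uses $a/Y\le\bar R$.

Now sum \eqref{jensen} over all users and exchange the sum and the integral, as in the proof of Little's law. By \eqref{bench}, the left side is at most
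\[
-\sum_i\int_0^TY_iU_i(c_i/Y_i)\,dt+\Delta T.
\]
Bounding the right side from below by \eqref{rank} gives \eqref{path}.
\end{proof}

The second lemma shows that $B_i$ has light tails even when the sizes do not. Let $A(I)$ be the number of arrivals of a class in the interval $I$.

\begin{lemma}\label{le:traffic}
Consider one class with traffic as in Section~\ref{se:traffic}.
\begin{itemize}
\item[(a)] For $\lambda'>\lambda$, let
\[
W_u=\sup_{s\ge0}\{A([t_u,t_u+s])-\lambda's\}.
\]
Then $W_u$ is independent of $t_u$, and its mean is finite and the same for all $u$.
\item[(b)] If $a>\rho$, then $\sup_t\E e^{\eta B(t)}<\infty$ for some $\eta>0$.
\item[(c)] If arrivals are Poisson and $a=e^\theta\rho$ with $\theta>0$, then $\PP(B(t)>z)\le e^{-\theta z}$ for all $t,z\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:traffic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:equal}]
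Choose $\epsilon\in(0,1]$ such that $c=e^\epsilon\rho$ is dominated by a point of $\cR$. Put $a=e^{\epsilon/2}\rho$ and $U_i=U-U(\bar R)$. This shift changes the objective of \eqref{P2} by a term that does not depend on $p$.

\emph{Step 1: condition \eqref{bench} holds.} For $0<r\le\bar R$, the function $x\mapsto xU_i(r/x)$ is nonpositive and nonincreasing on $[1,\infty)$. Give it the value $0$ at $x=0$. Then
\begin{align*}
\sum_iX_iU_i(R_i/X_i)&\ge\sum_i\hat X_iU_i(R_i/\hat X_i)\\
&\ge\sum_i\hat X_iU_i(c_i/\hat X_i)-\Delta\\
&\ge\sum_iY_iU_i(c_i/Y_i)-\Delta .
\end{align*}
The middle inequality compares the chosen powers with one fixed power vector, so convexity of $\cR$ is not needed.

\emph{Step 2: \eqref{bench} and \eqref{elastic} imply stability.} By \eqref{elastic}, the bracket in \eqref{path} is at least $\log(c_i/a_i)=\epsilon/2$. Also $-U_i(v)\le\log(\bar R/v)+\bar R-v$, so
\[
\chi_i(v)\le\log(\bar R/v)+\bar R+1.
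\]
Hence $\chi_i(a_i/Y_i)\le\log(K_iY_i)$, where $K_i=eM\bar R/\rho_i\ge1$. Put $Z_i=B_i+b$. From $\log x\le x$ we get
\[
Z_i\log(K_iY_i)\le Z_i\log\frac{4K_iZ_i}{\epsilon}+\frac\epsilon4Y_i .
\]
Lemma~\ref{le:path} now gives, on every sample path,
\begin{equation}\label{final}
\frac\epsilon4\int_0^T|X|\,dt\le\sum_i\int_0^TZ_i\log\frac{4K_iZ_i}{\epsilon}\,dt+\Delta T .
\end{equation}
By Lemma~\ref{le:traffic}(b), the integrands on the right have expectations bounded in $t$. This proves stability.

\emph{Step 3: Poisson arrivals.} Take $b=1$. By Lemma~\ref{le:traffic}(c), $Z_i$ is stochastically smaller than $\zeta/\epsilon$, where $\zeta-1$ is exponential with mean $2$. We have $\E\zeta=3$ and $\E\zeta^2=13$. Jensen's inequality under the size-biased law gives $\E[\zeta\log\zeta]\le3\log(13/3)$. So the $i$th integrand in \eqref{final} has expectation at most
\[
\frac3\epsilon\log\frac{52K_i}{3\epsilon^2}.
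\]
Since $52e/3<48$, this proves \eqref{explicit}.
\end{proof}

\begin{rem}
Inequality \eqref{final} holds for every input. Stability therefore extends to dependent or nonstationary traffic whenever the time averages of $\E[Z_i\log Z_i]$ are bounded.

Lemma~\ref{le:path} also applies to weighted $\alpha$-fair sharing, $\alpha>0$, on any compact rate region, with $\bar R$ a bound on the rates. The $i$th integrand on the left of \eqref{path} is then a positive multiple of $Y_i^\alpha$, and $\chi_i(a_i/Y_i)=O(Y_i^\beta)$ for some $\beta\in(0,\alpha)$. For the traffic of Section~\ref{se:traffic}, Young's inequality and Lemma~\ref{le:traffic}(b) thus bound the time averages of $\E X_i^\alpha$ at every load strictly dominated by a point of the region.
\end{rem}

\subsection{Stability Analysis of the Unmodified Policy}

\begin{theorem}\label{th:lifo}
Under policy \eqref{P1} and the newest first rule, the network is stable for every $\rho\in\cR^\circ$. Under \eqref{P1} and equal sharing, it is stable if $2\rho\in\cR^\circ$.
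\end{theorem}

\begin{proof}
Choose $c\in\cR$ and $\lambda_i'>\lambda_i$ with $m_i\lambda_i'<c_i$ for all $i$. As in \cite{source}, concavity of $U$ and optimality give
\begin{equation}\label{tangent}
\sum_iU'(c_i)X_i(R_i-c_i)\ge\sum_{i:X_i>0}X_i[U(R_i)-U(c_i)]\ge0 .
\end{equation}

Under newest first, a user $u$ of location $i$ is served only when $X_i=X_i(t_u)$. This property is familiar from the insensitivity of preemptive last-come-first-served queues \cite{kelly}. With sums over the users of location $i$, it gives
\begin{equation}\label{level}
\int_0^TX_iR_i\,dt\le\sum_{u:t_u\le T}\sigma_uX_i(t_u).
\end{equation}
Here $\sigma_u$ is independent of $(t_u,X_i(t_u))$.

The sum $\sum_{u:t_u\le T}X_i(t_u)$ counts the pairs $(w,u)$ such that $w$ is present at time $t_u\le T$. If $w$ is present for a time $d_w$ during $[0,T]$, it is the first member of at most $\lambda_i'd_w+W_w$ pairs. Moreover, $\sum_wd_w=\int_0^TX_i\,dt$, and the expected number of arrivals is $O(T)$. By Lemma~\ref{le:traffic}(a),
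\[
\E\int_0^TX_iR_i\,dt\le m_i\lambda_i'\,\E\int_0^TX_i\,dt+O(T).
\]
Together with \eqref{tangent}, this gives
\[
\sum_iU'(c_i)(c_i-m_i\lambda_i')\,\E\int_0^TX_i\,dt=O(T),
\]
which is stability.

Under equal sharing, $X_iR_i$ is the sum of the common rate $R_i/X_i$ over all $X_i^2$ ordered pairs of users present. Each pair contributes at most the size of its later member to the integral. So \eqref{level} holds with a factor $2$ on the right, and the same argument applies with $2m_i\lambda_i'<c_i$.
\end{proof}

We do not know whether the factor $2$ can be removed for policy \eqref{P1}.

\section{Reaching the Whole Stability Region}

\subsection{The Need for Time Sharing}

Consider two cells with one location each and a common pilot. Let all gains, both budgets and $\kappa$ equal $1$. With $G=(M-1)/3$,
\begin{equation}\label{example}
\gamma_1=\frac{Gp_1}{1+p_1+p_2+Gp_2},
\end{equation}
and $\gamma_2$ is symmetric. The next result shows that $\cR^\circ$ cannot be replaced by the whole stability region in the theorem of \cite{source}.

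\begin{proposition}\label{pr:gap}
In this network, let $M=100$, let arrivals be Poisson with $\lambda_1=\lambda_2=1$, and let sizes be exponential with mean $1$. Then some power control policy is stable, but \eqref{P1} is not.
\end{proposition}

\begin{proof}
Giving full power to one occupied location and none to the other yields the rate $\log17.5>2$. Then $|X|$ is a stable M/M/1 queue.

Now consider \eqref{P1}. When $X_1,X_2>0$, its objective is strictly concave in the log-powers. The maximizer is therefore unique, and continuous in $X_1/X_2$. For $X_1=X_2$ it is symmetric, hence equal to $(1,1)$, and both rates are $\log(69/36)<3/4$. So there is $\eta\in(0,1)$ such that $R_1+R_2\le3/2$ in the cone $|X_1-X_2|\le\eta|X|$. Exchanging the two powers shows that $(X_1-X_2)(R_1-R_2)\ge0$ everywhere.

Start from $(N,N)$, a state that is reached with positive probability, and put $\beta=\eta/16$. The martingale parts of $X_1+X_2$ and $X_1-X_2$ have unit jumps and bounded jump rates. By the exponential martingale inequality, with probability tending to $1$ as $N\to\infty$, both stay below $\beta(N+t)$ in absolute value for all $t$.

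The drift of $X_1-X_2$ never points away from zero. On the above event, looking back to the last visit to zero gives
\[
|X_1(t)-X_2(t)|\le1+2\beta(N+t).
\]
Up to and including the exit time from the cone, we also have
\[
|X(t)|\ge2N+t/2-\beta(N+t)\ge(N+t)/4 .
\]
For large $N$ these two bounds prevent an exit. Thus $|X(t)|$ grows linearly with positive probability.
\end{proof}

\subsection{A Continuum of User Positions}\label{se:zones}

We now replace location $i$ by a \emph{zone} with the same BS and pilot. A position is identified with its vector of gains to the $L$ BSs, and the positions of zone $i$ form a compact set $D_i\subset(0,\infty)^L$. Each slot serves at most one user per zone.

A \emph{configuration} $s$ consists of admissible powers and a status for each zone. An active zone has a gain vector $g_i\in D_i$, that of the user it serves. An idle zone has zero power and a fixed gain vector $g_i^0\ge0$, which is componentwise at most every vector of $D_i$. The rates $R_i(s)$ are computed from \eqref{sinr} with these gains. If $g_i^0=0$, only the scheduled users contaminate the pilots. If $D_i=\{g_i^0\}$, we recover the model of Section II. The configurations form a compact space, on which the rates are continuous.

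A policy may divide time among configurations, and users receive the resulting average rates. Arrivals in zone $i$ are renewal as before. The pairs (position, size) are i.i.d.\ within a zone and independent of everything else, and the sizes have finite mean. The load of zone $i$ is now the measure
\[
\rho_i(F)=\lambda_i\,\E\big[\sigma\mathbf 1\{g\in F\}\big],\qquad F\subset D_i .
\]

\begin{definition}
The capacity region $\cC$ is the set of loads for which some probability measure $\mu$ on configurations satisfies
\begin{equation}\label{cap}
\rho_i(F)\le\int R_i(s)\,\mathbf 1\{g_i\in F\}\,\mu(ds)
\end{equation}
for all $i$ and all Borel sets $F\subset D_i$.
\end{definition}

In the model of Section II, these are the loads dominated by a point of the convex hull of $\cR$.

\subsection{Time-Sharing Algorithm}

Suppose that $N\ge1$ users are present. Let $\cV\subset[0,\bar R]^N$ be the set of user rate vectors obtained from a single configuration whose active zones serve users among them. Let $\underline R>0$ be the least rate, over all positions, of a user served alone at full power.

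Let $J\ge0$ be the least integer such that $2^{-J}P_lg_l\le1$ for all $l$ and all positions $g$, and put $Q=2MN^3$. We say that a configuration is \emph{on the grid} if each cell $l$ has a scale
\[
\hat P_l\in\{P_l,P_l/2,\dots,2^{-J}P_l\}
\]
such that its powers are multiples of $\hat P_l/Q$ with sum at most $\hat P_l$.

Algorithm~\ref{alg} applies the Frank--Wolfe method \cite{fw,jaggi} to
\[
f(v)=\sum_u\log(v_u+N^{-2}).
\]

\begin{algorithm}[htb]
\caption{Time-Sharing Power Control}\label{alg}
Run at each arrival and departure:
\begin{enumerate}
\item Set $v=0$ (all zones idle) and $H=N^5\bar R^2$.
\item For $k=1,\dots,\lceil2H\rceil$, find a grid configuration whose rate vector $r\in\cV$ maximizes $\nabla f(v)\cdot r$. Mix it into the schedule with weight $\alpha_k=2/(k+1)$, so that $v\leftarrow(1-\alpha_k)v+\alpha_kr$.
\item Append to this schedule of length $1$, for each user, a slot of length $1/(N^2\underline R)$ that serves it alone at full power. Rescale the total length to $1$.
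\end{enumerate}
\end{algorithm}

\begin{proposition}\label{pr:alg}
Algorithm~\ref{alg} maximizes $\sum_u\log v_u$ over the convex hull of $\cV$ within an additive error $2+1/\underline R$. If $L$ is fixed and the zones of each cell have distinct pilots, it needs a number of arithmetic operations and logarithms that is polynomial in $n$, $M$, $N$ and $J$.
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:alg}.
\end{proof}

The degree of the polynomial is large and grows with $L$, so we do not claim that the algorithm is practical. Sum-rate maximization in general interference networks is NP-hard \cite{luo}.

\subsection{Stability Analysis of the Time-Sharing Algorithm}

\begin{theorem}\label{th:full}
In the model of Section~\ref{se:zones}, Algorithm~\ref{alg} stabilizes the network whenever $\theta\rho\in\cC$ for some $\theta>1$. If $\rho\notin\cC$, then under every policy $\liminf_{t\to\infty}|X(t)|/t>0$ almost surely, and the network is unstable.
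\end{theorem}

\begin{proof}
Choose $\epsilon\in(0,1]$ and $\mu$ such that \eqref{cap} holds for $e^{2\epsilon}\rho$. Partition each $D_i$ into finitely many Borel pieces, within which each gain varies by a factor of at most $e^{\epsilon/6}$. This partition is used only in the analysis.

Almost surely, pieces of zero load receive no users. Take the other pieces as classes. By independent thinning, a class $F\subset D_i$ has renewal arrivals and i.i.d.\ sizes independent of them, with load $\rho_F=\rho_i(F)$. Let $X_F$ be its number of users.

Given the users present, we construct a comparison schedule. Draw $s$ from $\mu$ and change it in two steps.

First, make idle every active zone whose position $g_i$ lies in a piece with no user. This lowers each $q_j$ to some $q_j'\le q_j$. Multiply each remaining power $p_j$ by
\[
\frac{1+\kappa q_j'}{1+\kappa q_j}\le1.
\]
The products $G_{ij}p_j$ between the remaining active zones are unchanged, and no other term in the denominator of \eqref{sinr} increases. So no remaining zone loses rate.

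Second, in each remaining zone, serve a user chosen uniformly from the piece that contains $g_i$. Each gain changes by a factor of at most $e^{\epsilon/6}$, each $G_{ij}$ by at most $e^{\epsilon/2}$, and each SINR by at most $e^{\epsilon}$. By concavity of $\log(1+\gamma)$, each rate keeps at least a fraction $e^{-\epsilon}$ of its value.

Averaging and using \eqref{cap}, we get a point of the convex hull of $\cV$ that gives each user of class $F$ at least $c_F/X_F$, where $c_F=e^\epsilon\rho_F\le\bar R$. Put $U_F(v)=\log(v/\bar R)$, $Y_F=X_F+1$ and $\Delta=2+1/\underline R$. By Proposition~\ref{pr:alg}, the rates of the algorithm satisfy
\begin{align*}
\sum_u\log(v_u/\bar R)&\ge\sum_{F:X_F>0}X_FU_F(c_F/X_F)-\Delta\\
&\ge\sum_FY_FU_F(c_F/Y_F)-\Delta .
\end{align*}
This is \eqref{bench}, and $U_F$ satisfies \eqref{elastic}. Step 2 of the proof of Theorem~\ref{th:equal} uses no independence between classes, so it gives stability.

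For the converse, fix a sample path on which two laws of large numbers hold. First, for each zone, the measures $t^{-1}\sum_{t_u\le t}\sigma_u\delta_{g_u}$ converge weakly to $\rho_i$, where $g_u$ is the position of $u$. Second, for each integer $k$, the average $t^{-1}\sum_{t_u\le t}(\sigma_u-k)^+$ converges, to a limit that tends to $0$ as $k\to\infty$. Almost every path qualifies.

Suppose that $|X(T_j)|/T_j\to0$ for some $T_j\to\infty$. For each $k$, the unserved data at time $T_j$ is at most
\[
k|X(T_j)|+\sum_{t_u\le T_j}(\sigma_u-k)^+ ,
\]
so it is $o(T_j)$. Let $\mu_j$ be the distribution of the configurations used during $[0,T_j]$. By compactness, a subsequence converges weakly to some $\mu$. Equating the data that has arrived with the data served gives, for every continuous $h$ on $D_i$,
\[
\int h\,d\rho_i=\int R_i(s)h(g_i)\,\mu(ds),
\]
where the integrand is $0$ if zone $i$ is idle. Hence $\rho\in\cC$.

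So $\rho\notin\cC$ implies linear growth almost surely. Instability follows from Fatou's lemma.
\end{proof}

\section{Numerical Results}

We evaluate the two regions for the network \eqref{example} with equal loads. The product $\gamma_1\gamma_2$ is largest at $p=(1,1)$. Hence $(\rho,\rho)\in\cR^\circ$ exactly when
\[
\rho<\log\frac{2M+7}{M+8}.
\]
Serving the two cells in turn shows that Theorem~\ref{th:full} covers at least the loads $\rho<\frac12\log\frac{M+5}{6}$. Table~\ref{tab} lists both values. The first stays below $\log2$, while the second is unbounded in $M$.

\begin{table}[h]
\centering
\caption{Load per cell up to which stability is guaranteed}\label{tab}
\begin{tabular}{lccc}
\hline
$M$&25&100&400\\
\hline
Region $\cR^\circ$&0.546&0.650&0.682\\
Time sharing (lower bound)&0.804&1.431&2.106\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

For finitely many locations, convex power control stabilizes the loads inside the rate region of a massive MIMO network, convex or not, under renewal arrivals and finite-mean file sizes. This region can be much smaller than the capacity region. Time sharing stabilizes all loads strictly inside the latter, for compact sets of user positions, and takes polynomial time for a fixed number of cells without pilot reuse inside a cell. It remains open whether policy \eqref{P1} with equal sharing is stable on all of $\cR^\circ$ for general sizes.

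\appendices

\section{Proof of Proposition~\ref{pr:convex}}\label{ap:convex}

In the log-powers, the budget constraints are convex. Each $\log\gamma_i$ is an affine function minus a log-sum-exp, so it is concave \cite{chiang,source}. It remains to show that $xU(R/x)$ is increasing and concave in $z=\log\gamma$ for each integer $x\ge1$, where $R=\log(1+e^z)$. Its derivative in $z$ is
\[
\frac{1-e^{-R}}{1-e^{-R/x}}=\sum_{k=0}^{x-1}e^{-kR/x},
\]
which is positive and nonincreasing in $z$. \qed

\section{Proof of Lemma~\ref{le:traffic}}\label{ap:traffic}

(a) Let $\xi_1,\xi_2,\dots$ be the interarrival times, and fix $\lambda''\in(\lambda,\lambda')$. For small $\theta>0$ we have $\E e^{-\theta\lambda''\xi_1}\le e^{-\theta}$.

Let $I$ be a closed interval of length $s$ that is deterministic or starts at $t_u$. Restarting the process at the first arrival in $I$ gives, for integers $k\ge0$,
\[
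\PP(A(I)>k)\le\PP(\xi_1+\dots+\xi_k\le s)\le e^{-\theta(k-\lambda''s)} .
\]
If $W_u>z\ge0$, then $A([t_u,t_u+j])>z+\lambda'(j-1)$ for some integer $j\ge1$. Summing over $j$ gives $\PP(W_u>z)\le Ce^{-\theta z}$ for a constant $C$. Since $W_u$ is a fixed function of the interarrival times after $t_u$, (a) follows.

(b) Choose $\lambda'>\lambda$ with $\lambda'm<a$. The argument above also gives an exponential tail, uniformly in $t$, for
\[
W(t)=\sup_{s\ge0}\{A([t-s,t])-\lambda's\}.
\]
Given the arrival times, $\nu(t,y)$ is a sum of independent Bernoulli variables. Its conditional mean is
\[
\int A([t-yx,t])\,\PP(\sigma\in dx)\le\lambda'my+W(t).
\]
With $\eta'=e^\eta-1$, it follows that
\[
\E e^{\eta\nu(t,y)}\le e^{\eta'\lambda'my}\,\E e^{\eta'W(t)}.
\]
Now $B(t)\le\sup_{j}\{\nu(t,j)-a(j-1)\}$, the supremum being over integers $j\ge1$. Hence
\[
\E e^{\eta B(t)}\le e^{\eta a}\,\E e^{\eta'W(t)}\sum_{j\ge1}e^{j(\eta'\lambda'm-\eta a)} .
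\]
For small $\eta$, this is bounded in $t$.

(c) By the mapping theorem, the values $(t-t_u)/\sigma_u$ with $t_u\le t$ form a Poisson process. Its mean function $y\mapsto\lambda\E\min\{y\sigma,t\}$ is $\rho$-Lipschitz. Since $\rho(e^\theta-1)\le\theta a$, the process $e^{\theta(\nu(t,y)-ay)}$ is a supermartingale in $y$ that starts at $1$. The maximal inequality gives (c). \qed

\section{Proof of Proposition~\ref{pr:alg}}\label{ap:alg}

\emph{Rounding.} Take any configuration, and let $S_l$ be the total power of cell $l$. Let $\hat P_l$ be the smallest scale that is at least $S_l$. Either $\hat P_l\le2S_l$ or $\hat P_l=2^{-J}P_l$. In both cases, for an active zone $i$ of cell $l$,
\[
g_{i,l}\hat P_l\le2(1+g_{i,l}S_l).
\]
Round all powers down to the grid. No denominator in \eqref{sinr} increases, and the numerator of $\gamma_i$ falls by at most $Mg_{i,l}\hat P_l/Q$. The original denominator is at least $1+g_{i,l}S_l$. So $\gamma_i$, and hence $R_i$, falls by at most $2M/Q=N^{-3}$.

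The entries of $\nabla f(v)$ are positive and sum to at most $N^3$. Thus the grid maximum of $\nabla f(v)\cdot r$ is within $1$ of its maximum over $\cV$.

\emph{Convergence.} We follow the standard analysis \cite{jaggi}. Let $e_k$ be the gap between the maximum of $f$ over the convex hull of $\cV$ and $f(v)$ after iteration $k$. The second derivative of $\alpha\mapsto f(v+\alpha(r-v))$ is at least $-H$ on $[0,1]$. By concavity and the rounding bound, $\nabla f(v)\cdot(r-v)\ge e_{k-1}-1$ in iteration $k$. Therefore
\[
e_k\le(1-\alpha_k)e_{k-1}+\alpha_k+\alpha_k^2H/2 ,
\]
and so
\[
k(k+1)e_k\le(k-1)ke_{k-1}+2k+2H.
\]
Summing gives $e_k\le1+2H/(k+1)$, which is at most $2$ after the last iteration.

After step 3, user $u$ has rate at least
\[
\frac{v_u+N^{-2}}{1+1/(N\underline R)}.
\]
The sum of the logarithms of these rates is at least $f(v)-1/\underline R$. Since $f$ dominates $\sum_u\log v_u$, the error is at most $2+1/\underline R$.

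\emph{Complexity.} To maximize over the grid, enumerate the scales and the total number of grid units used by each cell. There are at most $[(J+1)(Q+1)]^L$ choices. Once these are fixed, the rates on a pilot depend only on the users and powers chosen for that pilot. At most $L$ zones use a pilot, so it has at most $[(N+1)(Q+1)]^L$ options.

Process the pilots one at a time by dynamic programming. The state is the vector of units spent so far by the cells, and it must end at the enumerated totals. There are at most $(Q+1)^L$ states. For fixed $L$, one grid maximization thus costs
\[
O\Big(n\big[(J+1)(N+1)(Q+1)^3\big]^L\Big)
\]
operations, and the algorithm performs $\lceil2H\rceil$ of them. \qed

\end{document}
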